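# Two-Step Budgets Give Exponential Asymptotic Optimality in Restless Bandits without Local Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Xie, Chen and Wang showed that, for a large class of locally unstable restless bandits with $N$ arms, every policy stays $\Omega(1/\sqrt N)$ below the LP upper bound. We ask how rigid the budget must be for this barrier to hold. For almost every instance, it disappears once the budget is enforced over pairs of consecutive steps: the gap becomes $O(e^{-cN})$. For blocks of $k$ steps, we show that instability remains an obstacle only when the unstable eigenvalues contain a regular $k$-gon centered at the origin. We also determine how much budget must be moved. If at most $B$ activations may be borrowed or saved, with $\sqrt N\ll B\ll N$, then the smallest gap on almost every unstable instance is $N^{-1/2}\exp(-(I_k+o(1))B^2/N)$. The constant $I_k$ is the value of a deterministic game, which we solve in closed form when there is one unstable eigenvalue.

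## 1 Introduction

In a restless bandit (RB) [1], a decision maker controls $N$ identical Markov decision processes, called arms, and activates $\alpha N$ of them at each step. Policies for the long-run average reward are usually compared with $R^{\rm rel}$, the value of a linear program (LP) in which the budget only has to hold on average.

The theory of this comparison began with Weber and Weiss [2]. An aperiodic unichain condition gives a gap of $O(1/\sqrt N)$ per arm [6]. Gast, Gaujal and Yan [3, 4] obtained exponentially small gaps under non-degeneracy and a global attractor property. Hong, Xie, Chen and Wang [7] replaced the latter by *local stability*, which requires the matrix $\Phi$ of the linearized LP-Priority dynamics to have spectral radius below one. They also proved a converse: on regular unstable instances, every policy has a gap of $\Omega(1/\sqrt N)$. Unlike degeneracy, instability survives small perturbations of the instance. The later fast rates for model predictive control [9] and weakly coupled systems [10] also assume local stability.

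This converse compares two extremes, a budget enforced at every step and a budget enforced over an infinite horizon. Many budgets lie in between, as when a monthly allowance is spent in weekly decisions [11]. *Over how many steps must the budget be pooled, and how much of it must be moved, before local stability stops mattering?*

One might expect the required pooling period to grow with $N$. With any fixed period, the last step of each block has a hard budget, fixed before that step's states are seen. For degenerate instances this does keep the gap at order $1/\sqrt N$. Unstable instances behave differently.

### Our contributions

Suppose each block of $k$ steps must use exactly $k\alpha N$ activations, and cumulative usage must stay within $B$ of its nominal level. Call an instance *$k$-resonant* if the eigenvalues of $\Phi$ include all $k$-th roots of some number of modulus at least one. For $k=1$, this is the failure of local stability.

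**Theorem (Informal version of Theorems 1 and 3).** *An aperiodic, unichain, non-degenerate instance that is not $k$-resonant has an exponentially small gap when $B$ is proportional to $N$. For $k=2$, this covers almost every instance. Under regularity conditions, a degenerate or $k$-resonant instance has gap $\Theta(1/\sqrt N)$ for every $B$.*

The policy uses only actions prescribed by the LP, except on rare events. It stabilizes the system by shifting a few activations of neutral arms between nearby steps, which costs no reward.

**Theorem (Informal version of Theorem 2).** *On a regular unstable instance that is not $k$-resonant, the smallest gap for $\sqrt N\ll B\ll N$ is*
$$N^{-1/2}\exp\big(-(I_k+o(1))B^2/N\big).$$

Here $I_k$ is the largest noise energy that a bounded controller can withstand in the linearized system. The lower bound holds for all history-dependent policies. At $B=0$, the formal statement gives the $\Omega(1/\sqrt N)$ bound of [7] for these instances.

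### Other related work

Rodriguez Diaz et al. [11] introduced RBs whose budget is pooled over consecutive rounds and developed primal–dual algorithms for them. We are not aware of earlier many-arm rates for such budgets. Onyeze et al. [12] study losses that decay exponentially in a storage capacity, in a fair-allocation model with independent demands. Yan, Wang and Ying [13] keep the hard budget and pass the $1/\sqrt N$ barrier in degenerate finite-horizon problems by comparing with the true optimum.

The matrix $\Phi$, the counting of non-prescribed actions, and the use of stable and unstable subspaces come from [3, 7]. Our recovery subroutine combines the virtual arms of [5] with subset constructions from [6, 7, 8]. Describing small-noise exponents by deterministic games is a classical idea [14].

### Paper organization

Section 2 gives the model, Section 3 the policy, and Section 4 the results. Sections 5 and 6 prove the upper and lower bounds. Section 7 gives examples, and Section 8 concludes. The appendices prove genericity and the closed form for $I_k$.

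## 2 Problem setup

Each arm has a finite state space $\mathbb S$ with $|\mathbb S|\ge2$, actions $\{0,1\}$, a kernel $P$ and a reward function $r$, all known. Given their states and actions, the arms move independently. We fix $\alpha\in(0,1)$ and take $\alpha N$ to be an integer. Policies may be randomized and history-dependent.

Let $X_t(s)$ be the number of arms in state $s$ at time $t$, and let $Y_t(s,a)$ be the number of these that take action $a$. The *balance* is
$$Q_0=0,\qquad Q_{t+1}=Q_t+\sum_sY_t(s,1)-\alpha N.$$
For $k\in\{1,2,\dots,\infty\}$ and $B\in[0,\infty)$, a policy is *$(k,B)$-feasible* if
$$|Q_t|\le B\ \text{ for all }t,\qquad Q_t=0\ \text{ whenever }k\mid t.$$
The second condition is omitted for $k=\infty$, which models a store of finite capacity. Either $k=1$ or $B=0$ gives the usual RB. We set $k'=k$ for finite $k$ and $k'=1$ for $k=\infty$.

Let $R(\pi)$ be the liminf of the expected time-average reward per arm, and define
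$$\mathrm{Gap}(N,k,B)=R^{\rm rel}-\sup\{R(\pi):\pi\text{ is }(k,B)\text{-feasible}\}.$$
This is nonincreasing in $B$. All our bounds hold for all initial states.

**Additional notation.** Distributions and counts are row vectors, and functions on $\mathbb S$ are column vectors. We equip $H=\{z\in\mathbb R^{\mathbb S}:\sum_sz(s)=0\}$ with an inner product and its norm $\|\cdot\|$, to be specified when it matters. The history $\mathcal F_t$ includes the actions at time $t$, so it determines $Q_{t+1}$. Positive constants $c,C$ may change between lines. They do not depend on $N$, $B$, $t$ or the initial states.

## 3 Borrow-and-Repay Policy

### 3.1 LP relaxation

The value $R^{\rm rel}$ is the maximum of $\sum_{s,a}r(s,a)y(s,a)$ over probability vectors $y$ satisfying
$$\sum_sy(s,1)=\alpha,\qquad \sum_{s',a}y(s',a)P(s',a,s)=\sum_ay(s,a)\quad(s\in\mathbb S).$$
Fix an optimal **vertex** $y^*$, and let $\mu^*(s)=y^*(s,0)+y^*(s,1)$. The single-armed policy $\bar\pi^*$ activates in state $s$ with probability $a^*(s)=y^*(s,1)/\mu^*(s)$. Where $\mu^*(s)=0$, we fix a value $a^*(s)\in\{0,1\}$. Let $P_*$ be the resulting transition matrix.

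**Assumption 1 (Aperiodic unichain).** $P_*$ has one recurrent class, and this class is aperiodic.

**Assumption 2 (Non-degenerate).** Exactly one state $\tilde s$, the neutral state, has $0<a^*(\tilde s)<1$.

In [7], $\bar\pi^*$ tosses a fair coin where $\mu^*(s)=0$. If that chain satisfies Assumption 1, so does ours, with actions chosen along shortest paths to the recurrent class.

Let $d=P(\tilde s,1,\cdot)-P(\tilde s,0,\cdot)$, and define $\Phi:H\to H$ by
$$z\Phi=zP_*-(za^*)\,d.$$
This is the restriction to $H$ of the matrix in [7].

**Definition 1 (Resonance).** For finite $k$, the instance is *$k$-resonant* if, for some $\nu\in\mathbb C$ with $|\nu|\ge1$, every solution of $\lambda^k=\nu$ is an eigenvalue of $\Phi$. No instance is $\infty$-resonant.

Since $\dim H=|\mathbb S|-1$, no instance is $k$-resonant for $k\ge|\mathbb S|$.

An arm makes a *mistake* if its state has $a^*(s)\in\{0,1\}$ and it takes the other action. Let $M_t$ be the number of mistakes at time $t$, and let $\bar M=\limsup_T\frac1T\sum_{t<T}\mathbb EM_t$.

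**Lemma 1.** *Under Assumption 1, every feasible policy satisfies $0\le R^{\rm rel}-R(\pi)\le C\bar M/N$. If $y^*$ is the unique optimum and $\mu^*>0$, then also $R^{\rm rel}-R(\pi)\ge c\bar M/N$.*

*Proof.* LP duality gives a number $p$, a function $h$, and slacks $\Delta\ge0$ vanishing on the support of $y^*$, such that
$$r(s,a)=R^{\rm rel}+p(a-\alpha)+h(s)-\sum_{s'}P(s,a,s')h(s')-\Delta(s,a).$$
Sum over arms and over $t<T$. The terms with $p$ give the bounded quantity $pQ_T$, and those with $h$ telescope in expectation. Hence
$$R^{\rm rel}-R(\pi)=\limsup_T\frac1{NT}\sum_{t<T}\sum_{s,a}\Delta(s,a)\,\mathbb EY_t(s,a)\ge0.$$
If $y^*$ is unique, strict complementarity [15] lets us take $\Delta>0$ off its support, which proves the last claim.

For the upper bound, redefine $h$ on the transient states so that $\Delta(s,a^*(s))=0$ there. This is possible because the transient block of $P_*$ has spectral radius below one. It does not change $\Delta$ on the support of $y^*$. Now $\Delta$ is nonzero only at mistakes. ∎

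Let $Z_t=X_t-N\mu^*$ and $W_{t+1}=X_{t+1}-\mathbb E[X_{t+1}\mid\mathcal F_t]$. By Hoeffding's inequality,
$$\mathbb E\big[\exp(c\|W_{t+1}\|^2/N)\mid\mathcal F_t\big]\le2.\tag{1}$$

**Lemma 2.** *Under Assumption 2, every policy satisfies*
$$Z_{t+1}=Z_t\Phi+(Q_{t+1}-Q_t)d+U_t+W_{t+1},\qquad \|U_t\|\le CM_t,\tag{2}$$
$$\|Y_t-Ny^*\|_1\le C\big(\|Z_t\|+|Q_{t+1}-Q_t|+M_t\big).\tag{3}$$
*There is $\eta_0>0$ such that any integer target $Q_{t+1}$ with $\|Z_t\|+|Q_{t+1}-Q_t|\le\eta_0N$ can be met without mistakes.*

*Proof.* Put $V(s)=Y_t(s,1)-a^*(s)X_t(s)$ and $d_s=P(s,1,\cdot)-P(s,0,\cdot)$. Then
$$\mathbb E[X_{t+1}\mid\mathcal F_t]=X_tP_*+\sum_sV(s)d_s,$$
$$\sum_sV(s)=Q_{t+1}-Q_t-Z_ta^*,\qquad \sum_{s\ne\tilde s}|V(s)|=M_t.$$
These identities give (3), and give (2) with $U_t=\sum_{s\ne\tilde s}V(s)(d_s-d)$. With no mistakes, the required counts $Y_t(\tilde s,a)$ are integers within $C\eta_0N$ of $Ny^*(\tilde s,a)$. They are nonnegative for small $\eta_0$. ∎

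### 3.2 Overview of the policy

By Lemma 1, only mistakes cost reward. By Lemma 2, the balance acts on the state without causing mistakes. The policy therefore uses the balance to keep $Z_t$ small. After an unusually large burst of noise, it repays the balance and accepts mistakes until $Z_t$ is small again.

### 3.3 Subroutine 1: Recovery

Let $\beta=\min(\alpha,1-\alpha)$, and define
$$m(X)=\max_{s:\,\mu^*(s)>0}\big(N-X(s)/\mu^*(s)\big).$$
Then $X_t\ge(N-m(X_t))\mu^*$ entrywise, and $c\|Z_t\|\le m(X_t)\le C\|Z_t\|$. Fix a multiple $L$ of $k'$ with $P_*^L(s,\cdot)\ge\mu^*/2$ for all $s$. A round of Recovery lasts $L$ steps.

1. Let $m=m(X_t)$. Put $\lfloor(N-m)\mu^*(s)\rfloor$ arms of each state $s$ in a set $D_1$. Of the remaining $n$ arms, put $\lfloor\beta n\rfloor$ in $D_2$ and the rest in $D_3$.
2. Each arm of $D_1\cup D_2$ runs an independent virtual copy of itself under $\bar\pi^*$ and proposes the virtual action. The arms of $D_3$ propose actions so that $D_2\cup D_3$ proposes $\lfloor\alpha n\rfloor$ activations. This is possible because $|D_2|\le\lfloor\alpha n\rfloor\le|D_3|$.
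3. At each step, flip as few proposals as possible to obtain $\alpha N$ activations. A virtual copy shares its arm's transitions until that arm is first flipped, and is simulated from then on.

**Lemma 3.** *Under Assumption 1, a round started with $m(X_t)=m$ makes at most $C(m+\sqrt N)$ mistakes in expectation, and*
$$\mathbb E\,m(X_{t+L})\le(1-\beta/2)m+C\sqrt N.$$

### 3.4 Subroutine 2: Borrowing

Dividing (2) by the capacity suggests a deterministic game:
$$z_{t+1}=z_t\Phi+(q_{t+1}-q_t)d+w_{t+1}.\tag{4}$$
After seeing $w_1,\dots,w_t$, a controller chooses $q_{t+1}$. The choice is *admissible* if $|q_{t+1}|\le1$, and $q_{t+1}=0$ when $k\mid t+1$. An adversary then chooses $w_{t+1}\in H$. The *energy* of a sequence of disturbances is $\frac12\sum\|w_t\|^2$.

**Definition 2.** The controller *withstands* $J\ge0$ if some admissible strategy, started from $z_0=0$ and $q_0=0$, keeps $\|z_t\|$ bounded uniformly over $t$ and over all disturbance sequences of energy at most $J$. Let $I_k$ be the supremum of such $J$.

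The real noise has infinite total energy, so we need a strategy that forgets old disturbances.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold and the instance is not $k$-resonant. Then $I_k>0$. For each $0<J<I_k$, there are $\ell\in\mathbb N$, $\delta>0$, $C$, and a strategy with the following property. Suppose $\|z_0\|\le\delta$, $q_0=0$, and any $\ell$ or fewer consecutive terms of $w_1,\dots,w_t$ have energy at most $J$. Then $\|z_t\|\le C$ and $q_{t+1}$ is admissible.*

Borrowing at scale $b$ starts at a multiple of $k'$, with zero balance and $\|Z\|\le\delta b$. Count time from that moment and set $q_0=0$. At time $t$:

1. Set $z_t=Z_t/b$, and for $t\ge1$ define $w_t$ by (4).
2. If the last $\min(t,\ell)$ disturbances have energy above $J$, raise an *alarm* and stop.
3. Otherwise compute $q_{t+1}$ by Lemma 4. Round $bq_{t+1}$ toward zero to obtain $Q_{t+1}$, and meet this target without mistakes.

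### 3.5 Constructing the policy

The parameters are $J\in(0,I_k)$, a small constant $\eta>0$ and a large constant $K$. Let $b=\min(B,\eta N)$. If $b<K\sqrt N$, run Recovery forever. Otherwise repeat the following.

1. Run rounds of Recovery until $\|Z_t\|\le\delta b$ at the end of a round.
2. Run Borrowing at scale $b$ until an alarm.
3. *Repay:* activate $\alpha N-Q_t$ arms for one step, then $\alpha N$ arms per step until the time is a multiple of $k'$. Make as few mistakes as possible at each step.

This policy is well defined and $(k,B)$-feasible for small $\eta$. During Borrowing, $\|Z_t\|\le Cb$ and $|Q_{t+1}-Q_t|\le2b$, so Lemma 2 applies. Rounding preserves the constraints on the balance. Repayment is possible because $b\le\beta N$.

## 4 Main results

### 4.1 Optimality guarantee

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the instance is not $k$-resonant. With suitable parameters, the borrow-and-repay policy satisfies, for all $N$ and $B$,*
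$$R^{\rm rel}-R(\pi)\le\frac C{\sqrt N}\exp\Big(-\frac{c\min(B,N)^2}{N}\Big).$$

By Lemma 1, this also bounds the optimality gap among $(k,B)$-feasible policies. For $k=1$ the balance is always zero, and taking $B=N$ recovers the exponential rate of [7].

**Definition 3 (Regular instances).** An instance is *regular* if all transition probabilities are positive, the LP has a unique optimum, Assumption 2 holds, and $\Phi$ has no eigenvalue of modulus one. It is *unstable* if $\Phi$ has an eigenvalue of modulus greater than one.

Positivity implies Assumption 1. It is also the sufficient condition given in [7] for the noise hypothesis of their lower bound.

**Proposition 1.** *Fix $\mathbb S$ and $\alpha$. Lebesgue-almost every $(P,r)$ is regular and is not $k$-resonant for any $k\ge2$.*

**Corollary 1.** *For almost every instance and every $\varepsilon>0$, there is $c>0$ such that $\mathrm{Gap}(N,2,\varepsilon N)=O(e^{-cN})$.*

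### 4.2 The exact trade-off between capacity and gap

Let $\Sigma_{s,a}=\operatorname{diag}P(s,a,\cdot)-P(s,a,\cdot)^\top P(s,a,\cdot)$ and $\Sigma=\sum_{s,a}y^*(s,a)\Sigma_{s,a}$. For a regular instance, $\Sigma$ is positive definite on $H$. In Theorem 2 and Proposition 2, $I_k$ is computed with the norm $\|w\|^2=w\Sigma^{-1}w^\top$, where the inverse is taken on $H$.

**Theorem 2.** *Consider a regular unstable instance that is not $k$-resonant. Then $0<I_k<\infty$. For every $\varepsilon>0$ there are $c,C,\eta>0$ such that, for all large $N$ and all $0\le B\le\eta N$,*
$$\frac c{\sqrt N}\,e^{-(I_k+\varepsilon)B^2/N}\le\mathrm{Gap}(N,k,B)\le\frac C{\sqrt N}\,e^{-(I_k-\varepsilon)B^2/N}.$$

Thus the gap is $o(1/\sqrt N)$ if and only if $B/\sqrt N\to\infty$. For each $\gamma>1/2$, the capacity needed for a gap of $N^{-\gamma}$ is
$$B=(1+o(1))\sqrt{(\gamma-\tfrac12)\,N\log N/I_k}.$$

An *eigenfunction* for $\lambda$ is a nonconstant $\xi\in\mathbb C^{\mathbb S}$ with $z\Phi\xi=\lambda z\xi$ for all $z\in H$. We identify functions that differ by a constant.

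**Proposition 2.** *Suppose a regular instance has exactly one eigenvalue $\lambda$ with $|\lambda|>1$, counted with multiplicity. Normalize its eigenfunction by $d\xi=1$, and let $\sigma^2=\xi^\top\Sigma\xi$. For $k\ge2$,*
$$I_k=\frac{(\lambda-1)^2(\lambda^2-1)}{2\sigma^2\lambda^6}A_k^2,\qquad A_k=\begin{cases}\dfrac1{|\lambda|-1}-\dfrac1{|\lambda|^k-1},&k<\infty,\\[2mm]\dfrac{|\lambda|}{|\lambda|-1},&k=\infty.\end{cases}$$
*In particular, $I_2=\dfrac{\lambda-1}{2\sigma^2\lambda^4(\lambda+1)}$.*

### 4.3 Necessity of the assumptions

**Theorem 3.** *Let $k$ be finite. Suppose all transition probabilities are positive and the LP has a unique optimum. Then $\mathrm{Gap}(N,k,B)=\Theta(1/\sqrt N)$, uniformly in $B$, in each of these cases:*

*(i) there is no neutral state;*

*(ii) the instance is regular and $k$-resonant.*

For regular instances, Theorems 1 and 3 identify exactly which block lengths permit an exponentially small gap. As in [7], the lower bounds measure distance to $R^{\rm rel}$. They do not bound a policy's distance to the true optimum.

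## 5 Analysis of the policy (Proof of the upper bounds)

### 5.1 A general bound

**Lemma 5.** *Assume the hypotheses of Theorem 1. Suppose that, for some $v,\eta_1>0$,*
$$\mathbb E\big[e^{\langle\theta,W_{t+1}\rangle}\mid\mathcal F_t\big]\le e^{vN\|\theta\|^2/2}\quad\text{whenever }\|\theta\|\le\eta_1,\ \ \|Y_t-Ny^*\|_1\le\eta_1N.\tag{5}$$
*Let $0<J_0<J<I_k$. For small $\eta$ and large $K$, the policy has $\bar M\le C\sqrt N\exp(-J_0b^2/(vN))$.*

*Proof.* If Recovery runs forever, Lemma 3 gives $\limsup_j\mathbb E\,m(X_{jL})\le C\sqrt N$, and hence $\bar M\le C\sqrt N$. This settles the case $b<K\sqrt N$. Assume now that $b\ge K\sqrt N$.

**Probability of an alarm.** Let $\widetilde W_{t+1}=W_{t+1}$ if the actions at time $t$ are chosen by Borrowing, and let $\widetilde W_{t+1}=0$ otherwise. During Borrowing, (3) shows that (5) applies when $\eta$ is small. Comparing (2) with (4) gives $\|bw_{t+1}-W_{t+1}\|\le2\|d\|$.

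Fix $J_0<J_1<J_2<J$. For large $K$, an alarm at time $t$ implies that
$$(\widetilde W_{t-\ell+1},\dots,\widetilde W_t)\in H^\ell$$
has norm greater than $b\sqrt{2J_2}$. It then has inner product greater than $b\sqrt{2J_1}$ with some member of a fixed finite net of the unit sphere. For each member, apply (5) successively in a Chernoff bound with multiplier $b\sqrt{2J_1}/(vN)$, which is at most $\eta_1$ for small $\eta$. This gives
$$\mathbb P(\text{alarm at }t)\le C\exp\big(-J_1b^2/(vN)\big).\tag{6}$$

**Cost of an alarm.** At an alarm, $\|Z_t\|\le Cb+\|\widetilde W_t\|$. Each repayment step makes at most $C(\|Z\|+b)$ mistakes, since it makes none when $\|Z\|+b\le\eta_0N$ and at most $N$ otherwise. There are at most $k'$ such steps. By (1) and (2), both their number of mistakes and the value of $m$ at their end have conditional expectation at most $C(b+\|\widetilde W_t\|)$.

By Lemma 3, the same bounds hold for the first subsequent round of Recovery. Every further round starts with $m\ge c\delta K\sqrt N$. For large $K$, such a round contracts $m$ in expectation by the factor $1-\beta/4$ and makes at most $Cm$ expected mistakes. Summing the geometric series, the alarm causes at most $C(b+\|\widetilde W_t\|)$ expected mistakes before Borrowing resumes.

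**Combining the bounds.** The initial recovery has finite expected cost, and every later mistake is caused by an alarm. Take $p>1$ with $J_1/p>J_0$. Hölder's inequality, (1) and (6) give
$$\bar M\le C\sup_t\mathbb E\big[(b+\|\widetilde W_t\|)\mathbf 1\{\text{alarm at }t\}\big]\le Cb\exp\big(-J_1b^2/(pvN)\big).$$
The slack in the exponent absorbs the factor $b/\sqrt N$. ∎

*Proof of Theorem 1.* For the standard Euclidean norm, Hoeffding's lemma gives (5) with $v=1$. Apply Lemmas 5 and 1. ∎

*Proof of the upper bound in Theorem 2.* Put $f=\Sigma^{-1}\theta^\top$. Expanding the logarithm of the left side of (5) arm by arm gives
$$\tfrac12\sum_{s,a}Y_t(s,a)f^\top\Sigma_{s,a}f+O(N\|\theta\|^3)=\tfrac12N\|\theta\|^2\big(1+O(\eta_1)\big).$$
So (5) holds for any $v>1$ once $\eta_1$ is small. Apply Lemmas 5 and 1 with $v$ close to $1$ and $J_0$ close to $I_k$. We show in Section 6 that $I_k$ is finite. ∎

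It remains to prove Lemmas 3 and 4.

### 5.2 Proof of Lemma 3

The initial counts of $D_1$ differ from $(N-m)\mu^*$ by $O(1)$, and $n=m+O(1)$. At each step, the total number of proposed activations therefore has mean $\alpha N+O(1)$ and variance at most $N$. So the number $F$ of arms flipped during the round has $\mathbb EF\le C\sqrt N$. Unflipped arms of $D_1$ make no mistakes, so the round makes at most $L(n+F)$.

Let $\widehat X$ be the virtual state counts of $D_1\cup D_2$ at the end of the round. By the choice of $L$, entrywise,
$$\mathbb E\widehat X\ge(N-m+\beta m/2)\mu^*-O(1).$$
Each entry of $\widehat X$ has variance at most $N$, and $X_{t+L}(s)\ge\widehat X(s)-F$. The function $m(\cdot)$ is Lipschitz and nonincreasing in each entry. The stated bound follows. ∎

### 5.3 Proof of Lemma 4

We use two supporting lemmas.

**Lemma 6.** *Under Assumptions 1 and 2, the number $1$ is not an eigenvalue of $\Phi$. Every eigenfunction $\xi$ with $|\lambda|\ge1$ has $d\xi\ne0$.*

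*Proof.* Suppose $z\Phi=z$ with $z\in H$. Since $d$ vanishes on transient states, the transient part of $z$ is fixed by the transient block of $P_*$, and so is zero. Define
$$u(s,1)=z(s)a^*(s)-(za^*)\mathbf 1\{s=\tilde s\},\qquad u(s,0)=z(s)-u(s,1).$$
Then $u$ vanishes off the support of $y^*$, and $y^*\pm\varepsilon u$ is feasible for the LP when $\varepsilon$ is small. As $y^*$ is a vertex, $u=0$ and $z=0$.

If $d\xi=0$, then $zP_*^n\xi=\lambda^nz\xi$ for all $z\in H$. But $zP_*^n\to0$, so $|\lambda|<1$. ∎

**Lemma 7 (Linear feedback).** *Under the hypotheses of Lemma 4, there is a linear strategy in (4), with $q_0=0$ and $q_t=0$ whenever $k\mid t$, such that*
$$\|z_t\|+|q_{t+1}|\le C_0\max\big(\|z_0\|,\|w_1\|,\dots,\|w_t\|\big).$$

*Proof.* For $k=\infty$ we may use blocks of length $|\mathbb S|$, so assume $k$ is finite. Over one block,
$$z_k=z_0\Phi^k+\sum_{j=1}^{k-1}q_j\,d(\Phi-I)\Phi^{k-1-j}+\sum_{j=1}^kw_j\Phi^{k-j}.\tag{7}$$
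It suffices to choose $q_1,\dots,q_{k-1}$ linearly in $z_0$ so that the block map has spectral radius below one. By Hautus's criterion [16], this is possible unless $\Phi^k$ has an eigenfunction $\xi$, with eigenvalue $\nu$ of modulus at least one, such that
$$d(\Phi-I)\Phi^j\xi=0\qquad(0\le j\le k-2).\tag{8}$$
Suppose such a $\xi$ exists. Since $x^k-\nu$ has simple roots, we can write $\xi=\sum_{\lambda^k=\nu}\xi_\lambda$, where each $\xi_\lambda$ is zero or an eigenfunction for $\lambda$. Then (8) reads
$$\sum_{\lambda^k=\nu}\lambda^j(\lambda-1)\,d\xi_\lambda=0\qquad(0\le j\le k-2).$$
This Vandermonde system has rank $k-1$, and $\sum_\lambda\lambda^{j+1}=0$ for these $j$. Hence $(\lambda-1)d\xi_\lambda=\kappa\lambda$ for a single number $\kappa$. Some $\xi_\lambda$ is nonzero, so $\kappa\ne0$ by Lemma 6. Then every $\xi_\lambda$ is nonzero, and the instance is $k$-resonant, a contradiction. ∎

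*Proof of Lemma 4.* Lemma 7 shows that $I_k>0$. It also proves the claim for small $J$ with $\ell=1$, so Theorem 1 needs only linear feedback.

For general $J<I_k$, take a strategy that withstands some $J'>J$, and rescale it by $\kappa=\sqrt{J/J'}<1$. Against energy at most $J$, the rescaled strategy keeps $|q_t|\le\kappa$ and $\|z_t\|\le C_1$.

Let $\ell=nk'$, with $n$ chosen below. Run $n$ copies $(z^j,q^j)$, $0\le j<n$, of this strategy from zero on the same disturbances. At each positive time $t\equiv jk'\pmod\ell$, restart copy $j$: set $z^j_t=0$ and $q^j_t=0$, and erase its memory. Each copy remembers fewer than $\ell$ disturbances, so $|q^j_{t+1}|\le\kappa$ and $\|z^j_t\|\le C_1$ under the hypothesis of the lemma.

A copy obeys (4) except at its restarts. There the error has norm at most a constant $C_2$ independent of $n$. At most one copy restarts at any time, so the average $(\bar z,\bar q)$ obeys (4) up to errors of norm at most $C_2/n$.

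Consequently $(z-\bar z,\,q-\bar q)$ obeys (4) with disturbances of norm at most $C_2/n$, each known when it occurs. Choose $q-\bar q$ by Lemma 7. Take $n$ with $C_0C_2/n\le1-\kappa$, and put $\delta=C_2/n$. Then $q_{t+1}$ is admissible and $\|z_t\|\le C_1+1$. ∎

## 6 Proof of the lower bounds

### 6.1 The lower bound in Theorem 2

First, $I_k<\infty$. An eigenfunction with $|\lambda|>1$ satisfies $|z_{t+1}\xi|\ge|\lambda||z_t\xi|-2|d\xi|$ whenever $w_{t+1}=0$. So one sufficiently large disturbance defeats every admissible strategy.

Fix $J_1>J>I_k$ and any $(k,B)$-feasible policy with $K\sqrt N\le B\le\eta N$. No constant below depends on the policy. We show that a policy with few mistakes must keep $Z_t$ of order $B$. We then show that the noise imitates a winning adversary often enough to prevent this.

**Lemma 8.** *There are constants $\Lambda$ and $\rho\in(0,1)$, independent of $K$ and $\eta$, such that for all sufficiently large $t$,*
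$$\mathbb P(\|Z_t\|>\Lambda B)\le\frac1B\sum_{u\ge0}\rho^{|t-u|}\,\mathbb EM_u+2e^{-2J_1B^2/N}.$$

*Proof.* Split $H$ into the stable and unstable subspaces of $\Phi$. Solve (2) forward from time $0$ on the first and backward from infinity on the second. The latter is valid because $\|Z_t\|\le CN$. For some $\rho<1$, on every sample path,
$$\|Z_t\|\le C\rho^tN+C\sum_{u\ge0}\rho^{|t-u|}\big(B+M_u+\|W_{u+1}\|\big).$$
By (1) and Jensen's inequality,
$$\mathbb P\Big(\sum_u\rho^{|t-u|}\|W_{u+1}\|>xB\Big)\le2e^{-cx^2B^2/N}.$$
Choose $x$ with $cx^2\ge2J_1$, and take $t$ so large that $\rho^tN\le B$. Outside the event just bounded, $\|Z_t\|\le C(1+x)B$ unless $\sum_u\rho^{|t-u|}M_u>B$. Markov's inequality finishes the proof. ∎

**Lemma 9.** *There is a horizon $T$ with the following property. From every $(z_0,q_0)$, the adversary has a strategy of energy at most $J$ that forces $\max_{t\le T}\|z_t\|>\Lambda+1$ against all admissible choices.*

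*Proof.* An admissible strategy assigns a point of a compact interval to each finite disturbance history of energy at most $J$. These strategies form a compact set in the product topology. Those that keep $\|z_t\|\le\Lambda+1$ up to time $T$, starting from $(0,0)$, form a closed subset. These subsets decrease in $T$, and their intersection is empty because $J>I_k$. So one of them is empty. Fix that $T$.

Suppose the controller could keep this bound up to time $T$ from some other initial pair, with trajectory $(z_t(w),q_t(w))$. The odd parts
$$\tfrac12\big(z_t(w)-z_t(-w)\big),\qquad\tfrac12\big(q_t(w)-q_t(-w)\big)$$
would then do so from $(0,0)$, a contradiction. Thus the controller has no winning strategy from any initial pair. The game has finite length and perfect information, so by backward induction the adversary has one. ∎

For a multiple $t_0$ of $k'$ and a constant $\delta_0>0$, let $\mathcal E$ be the event that $\|Z_t\|>\Lambda B$ or $M_t>\delta_0B$ for some $t\in[t_0,t_0+T]$.

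**Lemma 10.** *For small $\delta_0$ and $\eta$ and large $K$, we have $\mathbb P(\mathcal E)\ge e^{-J_1B^2/N}$ for every such $t_0$.*

*Proof.* Condition on the history up to the states at time $t_0$, and rename that time $0$. Let $\tau$ be the first time at which either inequality defining $\mathcal E$ holds. Play the adversary of Lemma 9 from $z_0=Z_0/B$ against $q_t=Q_t/B$. This defines $\mathcal F_t$-measurable disturbances $w_{t+1}$ and a trajectory $z_t$ of (4).

Define a second law $\widetilde{\mathbb P}$ with the same policy. At each time $t<\min(\tau,T)$, tilt the transition probabilities of every arm to
$$\widetilde P(s,a,s')\propto P(s,a,s')e^{f(s')},\qquad f=\frac BN\Sigma^{-1}w_{t+1}^\top.$$
For one arm, this shifts the next-state distribution by $f^\top\Sigma_{s,a}+O(B^2/N^2)$. Its relative entropy is $\frac12f^\top\Sigma_{s,a}f+O(B^3/N^3)$.

Before $\tau$, (3) gives $\|Y_t-Ny^*\|_1\le CB$. Sum over the arms, keeping the original definition of $W_{t+1}$. At tilted steps,
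$$\widetilde{\mathbb E}[W_{t+1}\mid\mathcal F_t]=Bw_{t+1}+O(B^2/N).$$
The chain rule for relative entropy gives
$$D(\widetilde{\mathbb P}\,\|\,\mathbb P)\le(J+C\eta)B^2/N.\tag{9}$$
The arms remain conditionally independent under $\widetilde{\mathbb P}$. Therefore
$$G=\sum_{t<\min(\tau,T)}\|W_{t+1}/B-w_{t+1}\|$$
satisfies $\widetilde{\mathbb E}G\le C(B/N+\sqrt N/B)\le C(\eta+1/K)$.

On $\mathcal E^c$, comparing (2) with (4) gives $\|Z_t/B-z_t\|\le C_3(\delta_0+G)$ for all $t\le T$. On this event we also have $\|Z_t/B\|\le\Lambda$ throughout, while some $\|z_t\|$ exceeds $\Lambda+1$. Take $\delta_0=1/(2C_3)$. Then $\mathcal E^c$ implies $G\ge\delta_0$, so $\widetilde{\mathbb P}(\mathcal E)\ge1-C(\eta+1/K)$.

By the data-processing inequality,
$$D(\widetilde{\mathbb P}\,\|\,\mathbb P)\ge\widetilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2.$$
Together with (9) and $B^2/N\ge K^2$, this proves the claim for small $\eta$ and large $K$. ∎

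*Proof of the lower bound.* Lemma 10 and a union bound give
$$e^{-J_1B^2/N}\le\sum_{t=t_0}^{t_0+T}\Big(\mathbb P(\|Z_t\|>\Lambda B)+\frac{\mathbb EM_t}{\delta_0B}\Big).$$
Average over the multiples $t_0$ of $k'$ and apply Lemma 8:
$$e^{-J_1B^2/N}\le C\bar M/B+Ce^{-2J_1B^2/N}.$$
For large $K$, the last term is at most half the left side. Hence $\bar M\ge cBe^{-J_1B^2/N}$. Lemma 1 gives the lower bound with $J_1=I_k+\varepsilon$. For $B<K\sqrt N$ and large $N$, monotonicity gives $\mathrm{Gap}(N,k,B)\ge\mathrm{Gap}(N,k,K\sqrt N)\ge c/\sqrt N$. ∎

### 6.2 Proof of Theorem 3

Running Recovery forever gives the upper bound, using only Assumption 1.

For the lower bound, fix a nonconstant real function $f$ on $\mathbb S$. For any $t\ge1$ and any $\mathcal F_{t-1}$-measurable number $x$,
$$\mathbb E\big[|X_tf-x|\,\big|\,\mathcal F_{t-1}\big]\ge c\sqrt N.\tag{10}$$
Indeed, $W_tf$ has conditional second moment at least $cN$, by positivity of the kernel, and conditional fourth moment at most $CN^2$. By Hölder's inequality, its conditional absolute mean is at least $c\sqrt N$. Shifting a centered variable reduces its absolute mean by at most a factor of two.

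*Case (i).* The function $a^*$ is $\{0,1\}$-valued and nonconstant. At a time $t\ge1$ with $k\mid t+1$, exactly $\alpha N-Q_t$ arms must be activated. So $M_t\ge|X_ta^*-\alpha N+Q_t|$. Since $Q_t$ is $\mathcal F_{t-1}$-measurable, (10) gives $\bar M\ge c\sqrt N$.

*Case (ii).* Take $\nu$ from Definition 1. Regularity gives $|\nu|>1$. By Lemma 6, we can choose eigenfunctions with $d\xi_\lambda=1$ for all $\lambda^k=\nu$. Then
$$\xi=\sum_{\lambda^k=\nu}\frac\lambda{\lambda-1}\xi_\lambda$$
is nonconstant and satisfies (8). As in (7), the balance therefore has no effect on $\zeta_n=Z_{nk}\xi$:
$$\zeta_{n+1}=\nu\zeta_n+\sum_{j=0}^{k-1}(U_{nk+j}+W_{nk+j+1})\Phi^{k-1-j}\xi.$$
Since $\zeta_n$ is bounded, we may solve this recursion backward from infinity. Conditioning on $\mathcal F_{nk}$ removes the noise terms and yields
$$\mathbb E|\zeta_n|\le C\sum_{u\ge nk}|\nu|^{-(u-nk)/k}\,\mathbb EM_u.$$
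For $n\ge1$, (10) applied to the real or imaginary part of $\xi$ gives $\mathbb E|\zeta_n|\ge c\sqrt N$. Averaging over $n$ gives $\bar M\ge c\sqrt N$.

In both cases, Lemma 1 finishes the proof. ∎

## 7 Examples

**The unstable instance of [7].** The three-state instance used there to illustrate the $\Omega(1/\sqrt N)$ bound has one unstable eigenvalue, $\lambda\approx-1.133$. Its transition matrices give $\sigma^2\approx0.193$, so $I_2\approx25$. Asymptotically, a gap of $1/N$ requires and is achieved by a capacity of about $0.14\sqrt{N\log N}$ activations between paired steps.

**A longer block can be worse.** Fix $n\ge1$. The states are $\tilde s$ and the pairs $(a,j)$ with $a\in\{0,1\}$ and $1\le j\le2n$. Action $a$ at $\tilde s$ leads to $(a,1)$. The arm then passes through $(a,2),\dots,(a,2n)$ and returns to $\tilde s$, whatever actions it takes. Mix this kernel with the uniform kernel, giving the latter a small weight $\varepsilon$.

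The prescribed action is $1$ at $(0,n)$ and $(0,2n)$, and $0$ at the other pairs. Prescribed actions and both actions at $\tilde s$ earn $0$. All other actions earn $-1$. Let $\alpha=3/(4n+2)$.

The zero-reward occupation measures form a segment. As $\varepsilon\to0$, the activation frequencies of its endpoints tend to $1/(2n+1)$ and $2/(2n+1)$. So the LP optimum is unique, with neutral state $\tilde s$.

We have $\Phi=(1-\varepsilon)\Phi^\circ$, where $\Phi^\circ$ corresponds to $\varepsilon=0$. Write $e_s$ for the unit row vector of state $s$. Let $f_j=e_{(1,j)}-e_{(0,j)}$ and $f_{2n+1}=0$. Then
$$f_j\Phi^\circ=f_{j+1}+\mathbf 1\{j\in\{n,2n\}\}f_1.$$
On the span of the $f_j$, the characteristic polynomial is $x^{2n}-x^n-1$. On the quotient, $\Phi^\circ$ rotates a cycle, so its eigenvalues have modulus one.

For small $\varepsilon$, the instance is therefore regular. Its unstable eigenvalues are the $n$-th roots of $(1-\varepsilon)^n(1+\sqrt5)/2$, so it is $k$-resonant exactly when $k\mid n$. With $n=3$ and $B=N$, two-step blocks give an exponentially small gap, while three-step blocks give $\Theta(1/\sqrt N)$.

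## 8 Conclusion

For almost every RB, local stability is needed for an exponentially small LP gap only when the budget is enforced at every single step. Pooling over two steps removes the need for it, and the game value $I_k$ determines how much budget must be moved. Our lower bounds exclude eigenvalues on the unit circle. We also leave open how to compute $I_k$ efficiently when there are several unstable eigenvalues.

## References

1. P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.
2. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27, 1990.
3. N. Gast, B. Gaujal and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.
4. N. Gast, B. Gaujal and C. Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.
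5. Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. arXiv:2306.00196.
6. Y. Hong, Q. Xie, Y. Chen and W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.
7. Y. Hong, Q. Xie, Y. Chen and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.
8. C. Yan. An optimal-control approach to infinite-horizon restless bandits: achieving asymptotic optimality with minimal assumptions. *IEEE CDC*, 2024.
9. N. Gast and D. Narasimha. Model predictive control is almost optimal for restless bandits. arXiv:2410.06307.
10. Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
11. P. Rodriguez Diaz, J. Killian, L. Xu, et al. Flexible budgets in restless bandits: a primal-dual algorithm for efficient budget allocation. *AAAI*, 2023.
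12. C. Onyeze, S. Sinclair, C. Hssaine and S. Banerjee. Sequential fair allocation with replenishments: a little envy goes an exponentially long way. arXiv:2508.21753.
13. C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
14. P. Dupuis and H. Kushner. Minimizing escape probabilities: a large deviations approach. *SIAM J. Control Optim.* 27, 1989.
15. A. Goldman and A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
16. M. Hautus. Stabilization, controllability and observability of linear autonomous systems. *Indag. Math.* 32, 1970.

## Appendix A. Proof of Proposition 1

Almost every kernel is positive, which gives $\mu^*>0$. For a fixed kernel the LP has finitely many vertices, so its optimum is unique for almost every $r$. A vertex has at most $|\mathbb S|+1$ positive entries, and hence at most one neutral state.

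If there is no neutral state, some deterministic policy has activation frequency exactly $\alpha$. For each such policy, the frequency is a rational function of $P$. It is not identically $\alpha$, as kernels with identical rows show. So this case has measure zero.

Now fix one of the finitely many choices of $\tilde s$ and $(a^*(s))_{s\ne\tilde s}$. In the basis $(e_s-e_{\tilde s})_{s\ne\tilde s}$ of $H$, the matrix of $\Phi$ has entries
$$P(s,a^*(s),s')-P(\tilde s,a^*(s),s'),\qquad s,s'\ne\tilde s.$$
This is an affine map from the affine hull of the kernels onto all real square matrices of order $|\mathbb S|-1$. Preimages of null sets are therefore null.

If a real matrix $A$ has an eigenvalue of modulus one, then $\det(A\otimes A-I)=0$. If it is $k$-resonant with $k\ge2$, the characteristic polynomial of $A^k$ has zero discriminant. Each condition is a nontrivial polynomial equation in $A$, so it defines a null set. ∎

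## Appendix B. Proof of Proposition 2

The normalization $d\xi=1$ is possible by Lemma 6. The stable component of $z_t$ is uniformly bounded under every admissible strategy, so only $z_t\xi$ matters. At energy at most $J$, the numbers $\omega_t=w_t\xi$ range over all sequences with $\sum\omega_t^2\le2J\sigma^2$.

Set $x_t=\lambda^2z_t\xi-\lambda q_t+(\lambda-1)q_{t+1}$. This is bounded exactly when $z_t\xi$ is bounded. By (4),
$$x_t=\lambda x_{t-1}+\lambda^2\omega_t+(\lambda-1)q_{t+1}.$$
The last term is chosen after seeing $\omega_t$. It ranges over $[-g_t,g_t]$, where $g_t=0$ if $k\mid t+1$ and $g_t=|\lambda-1|$ otherwise. We claim that the controller withstands $J$ if and only if
$$\lambda^2\sigma\sqrt{2J}\Big(\sum_{t\ge\tau}\lambda^{-2t}\Big)^{1/2}\le\sum_{t\ge\tau}|\lambda|^{-t}g_t\qquad\text{for all }\tau\ge1.\tag{11}$$

*Necessity.* If $x_t$ is bounded, then
$$\lambda^{1-\tau}x_{\tau-1}+\sum_{t\ge\tau}\lambda^{-t}\big(\lambda^2\omega_t+(\lambda-1)q_{t+1}\big)=0.$$
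Use no disturbance before $\tau$. From $\tau$ on, use a sequence of energy $J$ that maximizes $\sum_{t\ge\tau}\lambda^{-t}\omega_t$, or its negative. Both choices give the same $x_{\tau-1}$. Subtracting the two identities yields (11).

*Sufficiency.* Choose $q_{t+1}$ to minimize $|x_t|$, so that $x_0=0$. Put $\hat x_t=\lambda^{-t}x_t$. If $\hat x_t>0$, let $\tau-1$ be the last earlier time with $\hat x_{\tau-1}\le0$. The control is at its limit at each of the times $\tau,\dots,t$. By the Cauchy–Schwarz inequality and (11),
$$\hat x_t\le\sum_{u=\tau}^t\big(\lambda^{2-u}\omega_u-|\lambda|^{-u}g_u\big)\le\sum_{u>t}|\lambda|^{-u}g_u.$$
The case $\hat x_t<0$ is symmetric. Hence $|x_t|\le|\lambda-1|/(|\lambda|-1)$ for all $t$, which proves the claim.

Finally, multiply (11) by $|\lambda|^\tau$. The left side becomes $|\lambda|^3\sigma\sqrt{2J/(\lambda^2-1)}$. For finite $k$, the right side is smallest when $k\mid\tau+1$, and for $k=\infty$ it does not depend on $\tau$. In both cases its minimum is $|\lambda-1|A_k$. Solving for $J$ gives the formula. ∎
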